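# Mini-Batch Noise Makes Particle-based Bayesian Sampling Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle-based variational inference handles large data sets by evaluating one mini-batch gradient per round at all particles. The resulting error is usually treated as a perturbation that a small step or a large batch keeps bounded. We prove that it accumulates. For every regular, strongly log-concave one-parameter posterior, we bound the KL error of infinite-particle Stein variational gradient descent from above and below by the cumulative gradient noise. Over a wide range of constant step and batch sizes, the expected error grows linearly in time and the regret grows quadratically. This holds even when the sampler starts at the exact posterior, and even when each batch omits only a constant number of observations. For the Gaussian location model in any dimension, we also identify the scaling limit: the particles keep the correct covariance while collapsing onto a sphere. In this model, a one-term change to the update removes the effect.

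## 1 Introduction

A Bayesian learner that responds in real time cannot read all of its data in every round. In optimization the standard answer is a mini-batch gradient, and the price is well understood. On a strongly convex problem, stochastic gradient descent (SGD) settles at an error proportional to the step size times the gradient variance.

Particle-based variational inference (ParVI) performs gradient descent on distributions, so one expects the same behavior. Liu and Wang (2016) recommended mini-batches when they introduced Stein variational gradient descent (SVGD). Yang, Liu and Zhang (2023) developed this into Online Particle-based Variational Inference (OPVI). They state a dynamic regret bound $O(\max(1,E_T,V_T))$, where $E_T$ is the cumulative gradient error and $V_T$ is the path length of the target.

Their analysis replaces the kernelized update by an exact Wasserstein gradient step. They also report an unexplained instability of SVGD under gradient noise, and they weaken the repulsive term on the view that this noise supplies some of the diffusion. It remains to determine what mini-batch noise does to the update that is actually run.

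We show that the noise contracts the particles in a way that the repulsive term does not undo. In one dimension we prove bounds for all times and for varying schedules (Theorem 4). They match up to constants once the noise exceeds an explicit, very small level. With a fixed target and constant parameters, the regret is then $\Theta(T^2)$, although $V_T=0$ and $E_T\le T$. In every dimension, we derive and solve the flow that the noise induces in the Gaussian location model (Theorem 8). This result also covers finite particle systems, and it shows an error as large as the posterior's own width.

## 2 Related Work

With exact gradients and suitable steps, the KL divergence decreases along infinite-particle SVGD. This yields rates in kernel Stein discrepancy (Liu, 2017; Korba et al., 2020; Salim et al., 2022), recently obtained under weaker assumptions by Z. Liu et al. (2027). Banerjee et al. (2024) prove finite-particle rates. Rates in KL divergence are known for certain kernels of finite smoothness (Carrillo et al., 2024; Chizat et al., 2026). These results use the full gradient.

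The closest work on subsampled data is Gorham et al. (2020). They give each particle an independent mini-batch and prove that, at each fixed round, the many-particle limit is full-batch SVGD. With a shared batch the noise survives that limit. We know of no earlier result on the long-time KL error in this case.

Other forms of collapse are known for exact gradients and finitely many particles (Zhang et al., 2020; Ba et al., 2022). The collapse proved here is caused by gradient noise, persists with infinitely many particles, and leaves the covariance correct.

Our proofs draw on several ideas from other areas. Random maps typically produce entropy (Ruelle, 1997), and a negative Schwarzian derivative forces contraction in random interval dynamics (Bonifant and Milnor, 2008). In SVGD the maps depend on the measure they transport, and this feedback must be controlled. We do so using the logarithmic Hardy–Littlewood–Sobolev functional (Carlen and Loss, 1992; Beckner, 1993) and a change of variables along the noise field, in the spirit of Doss (1977). Noise-induced slow motion along a manifold of equilibria is studied by Katzenberger (1991) and, for SGD, by Li et al. (2022).

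## 3 Mini-Batch ParVI on the Real Line

We first define the update, then state the assumptions and the main bound.

### 3.1 Preliminaries

The posterior is $p(w)\propto\exp(-\sum_{i=1}^N f_i(w))$, where $f_i$ is the negative log-likelihood of observation $i$ plus $1/N$ of the negative log-prior. Let $w^*$ be its mode.

In round $t\ge0$ we draw a uniformly random subset $\mathcal B_t$ of size $B_t$, independently of earlier rounds. We write $f_{\mathcal B_t}$ for the average of the $f_i$ over this subset. For a kernel $K(w,w')=k((w-w')/\ell)$ of bandwidth $\ell$, the update is

$$q_{t+1}=(\mathrm{id}+\alpha_tv_t)_\#q_t,\qquad v_t(w)=\int\big[-N\nabla f_{\mathcal B_t}(w')K(w,w')+\nabla_{w'}K(w,w')\big]\,q_t(dw').\tag{1}$$

An empirical measure $q_0$ gives the particle algorithm, and a density $q_0$ gives its infinite-particle version. Equation (1) is mini-batch SVGD. It is also the OPVI step for a fixed posterior, with an unbiased gradient estimate and no time-varying prior weight.

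The schedules are deterministic. We set

$$\gamma_t=N\alpha_t,\qquad \epsilon_t^2=\frac1{B_t}-\frac1N,\qquad \mathcal R(T)=\sum_{t=1}^T\mathrm{KL}(q_t\|p).$$

Thus $\mathcal R(T)$ is the dynamic regret of Yang et al. (2023) for a constant target, and their gradient error is $E_T=\sum_t\epsilon_t$.

### 3.2 Assumptions

In this section $w\in\mathbb R$, and $A\ge1$ is a constant.

**Assumption 1.** (Regular model) Each $f_i$ is $C^4$, with $1/A\le f_i''\le A$ and $|f_i'''|,|f_i''''|\le A$. Moreover, $|f_i'(w^*)|\le A$ and $\frac1N\sum_i f_i'(w^*)^2\ge1/A$.

The last inequality says that the gradient noise does not vanish at the mode.

**Assumption 2.** (Smooth kernel) The function $k$ is even, positive definite and Schwartz. It satisfies $k(0)=1$ and $0\le-k'(z)\le Azk(z)$ for $z\ge0$.

The Gaussian kernel satisfies this assumption.

**Assumption 3.** (Initialization) $H_0:=\mathrm{KL}(q_0\|p)<\infty$ and $\int|w-w^*|^2dq_0\le A$.

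In particular, $q_0=p$ is allowed.

### 3.3 Theoretical Analysis

**Theorem 4.** (Accumulation of gradient noise) *Under Assumptions 1–3 there are $c,C>0$, depending only on $A$ and $k$, with the following property. Suppose that, for all $t$,*

$$C/N\le\ell^2\le1,\qquad\gamma_t\le c\ell,\qquad\gamma_t\epsilon_t^2\le c\ell^2/\log N.\tag{2}$$

*Define*

$$\Gamma_T=\frac1{N\ell^4}\sum_{t<T}\gamma_t^2\epsilon_t^2,\qquad D_T=\frac1{N^3\ell^6}\sum_{t<T}\gamma_t.$$

*Then, for every $T\ge1$,*

$$c\,\Gamma_T-C(1+H_0+D_T)\ \le\ \mathbb E\,\mathrm{KL}(q_T\|p)\ \le\ C\Big(\Gamma_T+1+H_0+N\max_{t<T}\gamma_t\epsilon_t^2\Big).$$

*Proof.* See Appendix A. ∎

The last term of the upper bound is the usual SGD error floor. The term $\Gamma_T$ keeps growing.

**Corollary 5.** (Quadratic regret) *Let $\gamma$ and $B$ be constant and satisfy (2). There is $C'=C'(A,k)$ such that, if $\gamma\epsilon^2\ge C'/(N^2\ell^2)$, then as $T\to\infty$,*

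$$\mathbb E\,\mathrm{KL}(q_T\|p)=\Theta\Big(\frac{\gamma^2\epsilon^2}{N\ell^4}T\Big),\qquad\mathbb E\,\mathcal R(T)=\Theta\Big(\frac{\gamma^2\epsilon^2}{N\ell^4}T^2\Big).$$

*Proof.* With $C'=2C/c$ we have $CD_T\le c\Gamma_T/2$. Apply Theorem 4 and sum over time. ∎

Hence no bound of the form $O(\max(1,E_T,V_T))$ holds for the kernelized update.

The mechanism is as follows. Measure length in bandwidths and put $\kappa=-k''(0)$. Suppose a batch moves the center of a narrow cloud by $h$. A particle at offset $y$ then moves by about $hk(y)$, so the offsets undergo the map $y\mapsto y-\kappa hy^2/2$. Its Schwarzian derivative at zero is $-\frac32\kappa^2h^2$, which is negative for both signs of $h$.

To leading order, SVGD responds with vector fields of degree at most two. These generate Möbius maps, which have zero Schwarzian derivative and cannot reverse the distortion. The proof measures the distortion by the Möbius-invariant functional

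$$\mathcal F(q)=\int q\log q+\iint\log|w-w'|\,dq\,dq.$$

**Remark:** Multiplying the repulsive term by a constant $a>0$ amounts to replacing $f_i$ by $f_i/a$ and $\alpha_t$ by $a\alpha_t$. The lower bound is proved for $\mathcal F$, and $\mathcal F\le\mathrm{KL}(\cdot\|p)+C$. It therefore persists, with other constants, under the factor $0.1$ used in the OPVI experiments.

## 4 The Noise-Induced Flow on Wasserstein Space $\mathcal P_2(\mathbb R^d)$

A large KL divergence could come from structure too fine to matter. We now show, in any dimension, that the error is macroscopic.

**Assumption 6.** (Gaussian location model) Let $f_i(w)=|w-\xi_i|^2/2$ on $\mathbb R^d$, where $|\xi_i|\le A$, $\sum_i\xi_i=0$ and $\frac1{N-1}\sum_i\xi_i\xi_i^\top=I$. Thus $p=\mathcal N(0,I/N)$. The kernel is $K(w,w')=e^{-|w-w'|^2/2}$.

From here on, $\mathsf E$ averages over particles and $\mathbb E$ averages over batches.

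### 4.1 The Flow and Its Solution

Let $z_0$ be a bounded random vector with identity covariance. Assume that its law is invariant under the orthogonal group and has no atom at zero. A truncated and rescaled standard Gaussian is an example. Consider

$$\frac{dz_\tau}{d\tau}=-\frac12\Big(|z_\tau|^2-\frac{\mathsf E|z_\tau|^4}{d}\Big)z_\tau,\tag{3}$$

and let $Q_\tau$ be the law of $z_\tau$.

**Lemma 7.** *Put $a(\lambda)=d\big/\mathsf E\frac{|z_0|^2}{1+\lambda|z_0|^2}$, and let $\lambda_\tau'=a(\lambda_\tau)$ with $\lambda_0=0$. Then (3) is solved for all $\tau\ge0$ by*

$$z_\tau=\Big(\frac{a(\lambda_\tau)}{1+\lambda_\tau|z_0|^2}\Big)^{1/2}z_0.$$

*Every $Q_\tau$ has covariance $I$, and $z_\tau\to\sqrt d\,z_0/|z_0|$ almost surely. Moreover, $\mathrm{KL}(Q_\tau\|\mathcal N(0,I))\ge d\tau-C$, where $C$ depends only on $Q_0$.*

*Proof.* See Appendix B. ∎

### 4.2 Collapse onto a Sphere

Let $\tilde q_t$ be $q_t$ centered at its mean and dilated by $\sqrt N$. We write $W_\infty$ for the $\infty$-Wasserstein distance.

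**Theorem 8.** (Scaling limit) *Under Assumption 6, fix $d$ and $\gamma\in(0,1]$, and let $N\to\infty$. Use a constant batch size $B=B(N)\to\infty$ with $\limsup B/N<1$. Suppose that $q_0$, dilated by $\sqrt N$, converges to $Q_0$ in $W_\infty$. Put*

$$\tau_t=\frac{\gamma^2\epsilon^2}{(2-\gamma)N}\,t.$$

*Then, for every $\bar\tau<\infty$,*

$$\max_{t:\,\tau_t\le\bar\tau}W_\infty(\tilde q_t,Q_{\tau_t})\to0\quad\text{in probability}.$$

*Proof.* See Appendix C. ∎

The measure $q_0$ may be empirical, and no relation between the number of particles and $N$ is required. The covariance is asymptotically exact throughout. Nevertheless, as $\tau$ grows, the particles leave the mode and gather on a sphere of radius $\sqrt{d/N}$. For $d=1$ they gather at two points.

### 4.3 An Anchored Update

The collapse comes from passing the common part of the gradient through the kernel. To avoid this, run one SGD iterate $m_{t+1}=m_t-\gamma\nabla f_{\mathcal B_t}(m_t)$ and use its gradient as a control variate:

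$$w\leftarrow w+(m_{t+1}-m_t)+\frac\gamma N\int\Big[-N\big(\nabla f_{\mathcal B_t}(w')-\nabla f_{\mathcal B_t}(m_t)\big)K(w,w')+\nabla_{w'}K(w,w')\Big]q_t(dw').\tag{4}$$

**Proposition 9.** *Under Assumption 6, the offsets $w-m_t$ in (4) follow full-batch SVGD exactly, for every batch schedule. If $q_0=p$, $m_0=0$ and $\gamma\le1$, then $\mathbb E\,\mathcal R(T)\le\frac12dN\gamma\sum_{t<T}\epsilon_t^2$.*

*Proof.* The gradient difference in (4) equals $w'-m_t$, which proves the first claim. Since $p$ is a fixed point of full-batch SVGD, $q_t=\mathcal N(m_t,I/N)$ and $\mathrm{KL}(q_t\|p)=N|m_t|^2/2$. Now sum the recursion $\mathbb E|m_{t+1}|^2=(1-\gamma)^2\mathbb E|m_t|^2+d\gamma^2\epsilon_t^2$. ∎

## 5 Examples

We apply Theorem 4 to three schedules, with $q_0=p$ and $N$ large.

**Nearly full batches.** Take $\ell=1$ and $\gamma=c$. Corollary 5 applies to every batch size with $\log N\le B\le N-C'/c$. Omitting a bounded number of observations per round already causes divergence.

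**A bandwidth close to the posterior width.** Take $\ell^2=(\log N)/N$, $B=1$ and $\gamma=c/N$. The SGD error floor is $O(1)$. The expected KL error grows by one unit every $\Theta(\log^2N)$ passes through the data.

**Increasing batches.** Yang et al. (2023) analyze the schedule $B_t=Nt^\rho/(N+t^\rho)$ and use the exponent $\rho=0.55$ in their experiments. Round this schedule down, with minimum 1. Then $\epsilon_t^2\asymp t^{-\rho}$ for $1\le t^\rho\le N^2$.

Take $N=\lceil T^{0.3}\rceil$, $\ell=1$ and $\gamma=c/\log N$. For $T/2\le t\le T$ we have $\Gamma_t\asymp T^{0.15}/\log^2T$ and $D_t\le T^{0.1}$. Hence

$$\mathbb E\,\mathcal R(T)=\Omega(T^{1.15}/\log^2T).$$

In the Gaussian location model, update (4) with the same schedule has regret $O(T^{0.75})$.

## 6 Conclusion

A shared mini-batch changes the long-time behavior of kernelized particle inference. Its effect accumulates at a rate that we determine up to constants, and in the Gaussian model the covariance does not reveal it.

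The all-time result is one-dimensional. In higher dimensions we treat the Gaussian location model on bounded intervals of $\tau$. The divergence concerns runs with many passes through the data and a bandwidth larger than the posterior width. Adaptive bandwidths, noise below the level in Corollary 5, and the behavior of (4) on general models remain open.

## A Proof of Theorem 4

We follow the particles relative to an SGD iterate. We then show that $\mathcal F$, minus a small multiple of a KL divergence, has positive drift.

### A.1 Rescaling and a priori bounds

Use the coordinate $x=(w-w^*)/\ell$, and keep the names $q_t$ and $p$. Put

$$L_i(x)=\frac{f_i(w^*+\ell x)-f_i(w^*)}{\ell^2},\qquad\delta=\frac1{N\ell^2},\qquad G=\frac1\ell,\qquad\nu_t=\gamma_t\epsilon_t^2G^2.$$

Let $L$ and $L_{\mathcal B}$ be the full and batch averages of the $L_i$. Then $p\propto e^{-L/\delta}$ and $L(0)=L'(0)=0$. Derivatives of orders two to four obey the bounds of Assumption 1, and $|L_i'(0)|\le AG$. The update map is

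$$\Phi(x)=x-\gamma\int\big[k(x-y)L_{\mathcal B}'(y)+\delta k'(x-y)\big]q_t(dy).\tag{5}$$

We have $\Gamma_T=\delta\sum_{t<T}\gamma_t\nu_t$, $D_T=\delta^3\sum_{t<T}\gamma_t$, $G^2=N\delta$ and $\delta\ge1/N$.

Constants $c,C$ depend only on $A$ and $k$. We will choose a small $\theta>0$, and then a small $c_0\le\theta^2$. With suitable constants, condition (2) gives

$$\delta\le c_0,\qquad\gamma_tG\le c_0,\qquad\nu_t\log N\le c_0.$$

We often omit the index $t$. The symbol $\mathbb E_t$ conditions on the batches before round $t$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, with norm $\|\cdot\|$. This norm dominates each uniform $C^j$ norm. The map $y\mapsto k(\cdot-y)\in\mathcal H$ has bounded derivatives of all orders.

Define

$$m_0=0,\qquad m_{t+1}=m_t+h_t,\qquad h_t=-\gamma_tL'_{\mathcal B_t}(m_t),\qquad n_t=\nu_t+m_t^2.$$

Also let $\bar\nu_0=0$ and $\bar\nu_{t+1}=(1-\gamma_t/A)\bar\nu_t+\gamma_t\nu_t$. Then $\bar\nu_T\le A\max_{t<T}\nu_t$ and $\sum_{t<T}\gamma_t\bar\nu_t\le A\sum_{t<T}\gamma_t\nu_t$.

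**Lemma 10.** *We always have $|m|\le CG$, $|h|\le C\gamma G$ and $\mathbb E_th^2\le C\gamma n$. If $|m|\le\theta$, then $\mathbb E_th^2\ge c\gamma\nu$. Moreover,*

$$\mathbb Em_t^2\le C\bar\nu_t,\qquad\mathbb P(|m_t|>\theta)\le N^{-3}\bar\nu_t.$$

*Proof.* Each step moves $m$ toward the minimizer of $L_{\mathcal B}$ without overshooting, and that minimizer lies in $[-A^2G,A^2G]$. This gives the first two bounds.

The variance of a batch mean of Hilbert space vectors is $\epsilon^2$ times their sample variance. The sample standard deviation of the $L_i'(m)$ is at most $CG$ and at least $G/\sqrt A-C|m|$. Since $\mathbb E_th=-\gamma L'(m)$, the bounds on $\mathbb E_th^2$ follow.

Sampling without replacement does not increase the expectation of a convex function of the sum, compared with sampling with replacement (Hoeffding, 1963, Theorem 4). Apply this and Hoeffding's lemma to the smaller of the batch and its complement. We obtain

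$$\mathbb E_te^{\lambda(h-\mathbb E_th)}\le e^{C\lambda^2\gamma\nu}\qquad(\lambda\in\mathbb R).\tag{6}$$

We have $|m-\gamma L'(m)|\le(1-\gamma/A)|m|$, and $\cosh(ax)\le(\cosh x)^a$ for $0\le a\le1$. Jensen's inequality and induction therefore give $\log\mathbb E\cosh(\lambda m_t)\le C\lambda^2\bar\nu_t$.

Hence $\mathbb Em_t^2\le C\bar\nu_t$ and $\mathbb P(|m_t|>\theta)\le2e^{-c\theta^2/\bar\nu_t}$. Since $\bar\nu_t\le Ac_0/\log N$, the last bound is at most $N^{-3}\bar\nu_t$ for small $c_0$. ∎

**Lemma 11.** *For every batch sequence and every $t$, $\int|x|\,dq_t\le CG$ and $\|\Phi-\mathrm{id}\|\le C\gamma G$. In particular, $\Phi$ is an increasing diffeomorphism.*

*Proof.* Let $R=C_0G$, with $C_0$ large. We prove by induction that $q_t(\pm x>r)\le R^2/r^2$ for all $r>R$. At $t=0$ this is Chebyshev's inequality.

The bound at time $t$ implies both claims at time $t$. For small $c_0$ it also gives $|\Phi-\mathrm{id}|\le1$.

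Suppose that $q_{t+1}((r,\infty))>R^2/r^2$, and let $x=\Phi^{-1}(r)$. Then $q_t((x,\infty))>R^2/r^2$. Thus $r-1\le x<r$ and

$$q_t((x,r+1])\ge R^2\big(r^{-2}-(r+1)^{-2}\big)\ge R^2/r^3.$$

We split the integral in (5) at $r/2$.

- For $y\ge r/2$, we have $L_{\mathcal B}'(y)\ge y/(2A)$ and $|k'(x-y)|\le Ay\,k(x-y)$. The integrand is therefore at least $y\,k(x-y)/(4A)$. Assumption 2 implies $k>0$, so this region contributes at least $cR^2/r^2$.
- For $y<r/2$, we have $x-y\ge r/4$ and $|L'_{\mathcal B}(y)|\le C(x-y)$. By rapid decay of $k$ and $k'$, this region contributes at least $-C/r^2$.

These constants do not depend on $C_0$. For large $C_0$ the integral is positive, which contradicts $\Phi(x)>x$. The left tail is treated in the same way. ∎

### A.2 Estimates in the moving frame

Let $X\sim q_t$ and $Y=X-m$. Write $Y'$ for an independent copy. Define

$$\mathcal K[r]=\mathsf E[r(Y)k(\cdot-Y)],\qquad b=-\mathcal K[L']-\delta\,\mathsf Ek'(\cdot-Y),\qquad\beta=\|b\|,\qquad s=\delta+\beta.$$

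The reproducing property gives

$$\langle b,g\rangle=\mathsf E[\delta g'(Y)-L'(Y)g(Y)]\qquad(g\in\mathcal H).\tag{7}$$

Let $j=L'k/L''(0)$. This function is bounded, and $j(y)=y+O(y^2)$. For a function $r$ with $r(0)=0$, put $[r]=\max(\sup|r'|,\sup|r''|)$.

**Lemma 12.**

*(a) $c\delta-C\beta\le\mathsf E(Y^2\wedge1)\le Cs$ and $\mathsf E(Y^4\wedge1)\le C(\delta^2+\beta)$.*

*(b) $|\mathsf Ej(Y)|\le Cs$ and $\|\mathcal K[1]-k\|\le Cs$.*

*(c) If $r(0)=0$, then $\|\mathcal K[r]\|\le Cs[r]$.*

*Proof.* (a) Choose $\omega>0$ with $\hat k>0$ on $[-2\omega,2\omega]$. Let $\chi(y)=1-\sin(\omega y)/(\omega y)$, so that $\chi\asymp y^2\wedge1$. For $i=1,2$, the function $g_i=\chi^i/y$ is square integrable and entire of exponential type at most $2\omega$. By the Paley–Wiener theorem, it belongs to $\mathcal H$.

We have $L'g_i\asymp\chi^i$, $g_1'=\omega^2/6+O(y^2\wedge1)$ and $g_2'=O(y^2\wedge1)$. Inserting $g_1$ in (7) gives both bounds on $\mathsf E(Y^2\wedge1)$. Inserting $g_2$ gives $\mathsf E(Y^4\wedge1)\le C(\delta s+\beta)\le C(\delta^2+\beta)$.

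(b) Inserting $g=k$ in (7) bounds $\mathsf Ej(Y)$. Any Hilbert-valued $\psi$ with bounded $C^2$ norm satisfies $\psi(y)=\psi(0)+\psi'(0)j(y)+O(y^2\wedge1)$. Therefore

$$\|\mathsf E\psi(Y)-\psi(0)\|\le Cs\|\psi\|_{C^2}.\tag{8}$$

Apply this to $\psi(y)=k(\cdot-y)$.

(c) By definition of $b$, $\|\mathcal K[L']\|\le Cs$. By (8), $\|\mathcal K[L'k]\|\le Cs$. So $r_0=L'(1-k)$ satisfies $\|\mathcal K[r_0]\|\le Cs$.

The function $r_0$ has the sign of $y$, and $|r_0|\asymp|y|(y^2\wedge1)$. When $yy'<0$, the quantity $|yy'|k(y-y')$ is bounded. By (a),

$$\|\mathcal K[|r_0|]\|^2=\|\mathcal K[r_0]\|^2+2\,\mathsf E\big[|r_0(Y)r_0(Y')|\,k(Y-Y')\,\mathbf 1_{YY'<0}\big]\le Cs^2.$$

Finally,

$$\Big|r-\frac{r'(0)}{L''(0)}L'\Big|\le C[r](y^2\wedge|y|)\le C[r]\big(|r_0|+y^2\wedge1\big).$$

Because $k\ge0$, a pointwise bound $|g|\le\tilde g$ implies $\|\mathcal K[g]\|\le\|\mathcal K[\tilde g]\|$. This proves (c). ∎

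Now put $u=k-1$ and $r_i(y)=L_i'(m+y)-L_i'(m)-L'(y)$. Let $r_{\mathcal B}$ be the batch average of the $r_i$. Equation (5) becomes exactly

$$Y^+=Y+hu(Y)+\eta(Y),\qquad\eta=\gamma b-\gamma\mathcal K[r_{\mathcal B}]+h(\mathcal K[1]-k).$$

We have $[r_i]\le C$ and $[\frac1N\sum_ir_i]\le C|m|$. By Lemma 12, $\eta-\gamma b$ is a batch mean of vectors of norm at most $C\gamma Gs$. Their full average has norm at most $C\gamma|m|s$. Therefore

$$\|\mathbb E_t\eta-\gamma b\|\le C\gamma|m|s,\qquad\mathbb E_t\|\eta\|^2\le C(\gamma^2\beta^2+\gamma ns^2).\tag{9}$$

Also $\eta=(\Phi-\mathrm{id})(\cdot+m)-hk$, so Lemmas 10 and 11 give $\|\eta\|\le C\gamma G$.

### A.3 One-step drift

Let $\varphi_a$ be the time-$a$ flow of the vector field $u$. It satisfies $\varphi_a(0)=0$ and $\varphi_a'(0)=1$. Uniformly for $|a|\le1$, the derivative $\varphi_a'$ is bounded above and away from zero, and $\varphi'_a-1$ is Schwartz.

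Let $\bar m$ be $m$ clipped to $[-1,1]$. Let $\mu_t$ be the law of $Z=\varphi_{-\bar m}(Y)$, and put

$$\mathcal G_t=\mathrm{KL}(\mu_t\|p),\qquad\mathcal F_t=\mathcal F(\mu_t).$$

We write $\Delta$ for a one-step increment.

**Lemma 13.** *We always have $|\Delta\mathcal F|+|\Delta\mathcal G|\le C\gamma N$. If $|m|\le\theta$, then*

$$\mathbb E_t\Delta\mathcal G\le-\frac{\gamma\beta^2}{2\delta}+C\gamma\delta n,\tag{10}$$

$$\mathbb E_t\Delta\mathcal F\ge c\gamma\delta\nu-C\gamma\big((n+\delta)\beta+\beta^2+(|m|+\nu)\delta^2\big).\tag{11}$$

*The constants do not depend on $\theta$, provided $\theta$ is small.*

*Proof.* The map $\Theta:Z\mapsto Z^+$ satisfies $\|\Theta-\mathrm{id}\|_{C^1}\le C\gamma G$, and $\mathsf E|Z|\le CG$. Hence $|\Delta\mathcal F|\le C\gamma G$ and $|\Delta\mathcal G|\le C\gamma G^2/\delta=C\gamma N$.

From now on assume $|m|\le\theta$, so that neither $m$ nor $m+h$ is clipped. Write

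$$P=\varphi_{-m},\qquad P_+=\varphi_{-m-h},\qquad S=\mathrm{id}+hu.$$

Then $Z=P(Y)$ and $Z^+=P_+(S(Y)+\eta(Y))$.

*Step 1: the Jacobian.* Let $J(y)=\log\Theta'(P(y))$, and let $J_0$ be this function when $\eta=0$. Put $\mathcal Dv=v'+(P''/P')v$. Taylor expansion gives $\varphi_{-h}\circ S=\mathrm{id}-\frac12h^2uu'+O(|h|^3)$ in every $C^j$ norm. Consequently, in $C^2$,

$$J=J_0+\mathcal D\eta+O(|h|\|\eta\|+\|\eta\|^2),\qquad J_0=h^2g_*+O(|h|^3),\qquad g_*=-\tfrac12\mathcal D(uu').\tag{12}$$

The maps $S$ and $\varphi_h$ have the same value and the same first two derivatives at zero. Thus $J_0(0)=J_0'(0)=0$, and $|J_0(y)|\le Ch^2(y^2\wedge1)$.

*Step 2: proof of (10).* We have

$$\delta\,\Delta\mathcal G=\mathsf E[L(Z^+)-L(Z)]-\delta\,\mathsf EJ(Y).$$

The function $uu'$ is nonnegative on $(0,\infty)$ and nonpositive on $(-\infty,0)$. So $a\mapsto\varphi_a(y)$ is convex for $y>0$ and concave for $y<0$. It follows that $S(y)$ lies between $0$ and $\varphi_h(y)$, which gives $L(P_+(S(y)))\le L(P(y))$. Therefore

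$$L(Z^+)-L(Z)\le(L\circ P_+)'(S(Y))\,\eta(Y)+C\|\eta\|^2.$$

Write $(L\circ P_+)'\circ S=L'+e_1+e_2$, where $e_1=(L\circ P)'-L'$. Both $e_1$ and $e_2$ vanish at zero. Differentiating in $m$ and $h$ gives $[e_1]\le C|m|$ and $[e_2]\le C|h|$. In these derivatives, and in $(L\circ P_+)''$, the only unbounded factor is $L'$. It always multiplies a rapidly decaying derivative of the flow.

By (7), (12) and Lemma 12,

$$\delta\,\Delta\mathcal G\le-\langle b,\eta\rangle+\langle\mathcal K[e_1],\eta\rangle-\delta\,\mathsf E\Big[\frac{P''}{P'}\eta\Big]+C\big(s|h|\|\eta\|+\|\eta\|^2+\delta sh^2\big).$$

The first three terms are linear in $\eta$, with coefficients known before the batch is drawn. Also $P''/P'=O(|m|)$ and $s|h|\|\eta\|\le s^2h^2+\|\eta\|^2$. By (9) and Lemma 10,

$$\delta\,\mathbb E_t\Delta\mathcal G\le-\gamma\beta^2+C\gamma(|m|s\beta+ns^2+\gamma\beta^2)\le-\tfrac12\gamma\beta^2+C\gamma n\delta^2.$$

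The last step uses Young's inequality, $s^2\le2\delta^2+2\beta^2$, and the smallness of $n$ and $\gamma$.

*Step 3: proof of (11).* For a function $g$, define the trapezoid error

$$\Psi_g(y,y')=\int_0^1(g\circ P^{-1})\big((1-a)P(y)+aP(y')\big)\,da-\frac{g(y)+g(y')}2,\qquad\mathcal T(g)=\mathsf E\Psi_g(Y,Y').$$

A divided difference of $\Theta$ is an average of $\Theta'$. Jensen's inequality therefore gives

$$\Delta\mathcal F=\mathsf E\log\frac{\Theta(Z)-\Theta(Z')}{Z-Z'}-\mathsf E\log\Theta'(Z)\ge\mathcal T(J).$$

Since $|\Psi_g|\le C\|g\|_{C^2}((y-y')^2\wedge1)$, Lemma 12(a) gives

$$|\mathcal T(g)|\le C(s\wedge1)\|g\|_{C^2}.\tag{13}$$

Recall that $\kappa=-k''(0)>0$. We have $uu'=\kappa^2y^3/2+O(y^5)$, so $g_*=-\frac34\kappa^2y^2+O(|y|^3)$, with uniformly bounded $C^3$ norm. Using $P(0)=0$ and $P'(0)=1$, we obtain on all of $\mathbb R^2$

$$\Psi_{g_*}(y,y')\ge\frac{\kappa^2}8\big(j(y)-j(y')\big)^2-C\big(|y|^3\wedge1+|y'|^3\wedge1\big).$$

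Now $j^2\ge y^2\wedge1-C(|y|^3\wedge1)$. For every $a>0$, we also have $|y|^3\wedge1\le a(y^2\wedge1)+a^{-1}(y^4\wedge1)$. Taking $a$ small and applying Lemma 12 yields

$$\mathcal T(g_*)\ge c\,\mathsf E(Y^2\wedge1)-C\,\mathsf E(Y^4\wedge1)-C(\mathsf Ej(Y))^2\ge c\delta-C\beta.\tag{14}$$

Here we used $(\mathsf Ej(Y))^2\le C(s\wedge1)^2\le C(\delta^2+\beta)$ and the smallness of $\delta$.

Combine (12)–(14). The remainder $|h|^3+|h|\|\eta\|$ is at most a small multiple of $h^2$ plus $C\|\eta\|^2$. After adjusting constants,

$$\Delta\mathcal F\ge h^2(c\delta-C\beta)+\mathcal T(\mathcal D\eta)-C\|\eta\|^2.$$

The linear functional $\mathcal T\circ\mathcal D$ does not depend on the current batch. Thus $|\mathbb E_t\mathcal T(\mathcal D\eta)|\le Cs\|\mathbb E_t\eta\|$. Lemma 10 and (9) now give (11). ∎

### A.4 Summation

On $\{|m|\le\theta\}$ we have $n\le2\theta^2$ and $\delta\le\theta^2$. For small $\theta$, Young's inequality gives

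$$C\big((n+\delta)\beta+\beta^2+(|m|+\nu)\delta^2\big)\le\frac{\theta\beta^2}{2\delta}+C\theta\delta n+\frac{C\delta^3}\theta.$$

The term in $\beta^2$ cancels against $\theta$ times (10). Including the event $|m|>\theta$, Lemma 13 gives

$$\mathbb E_t\Delta(\mathcal F-\theta\mathcal G)\ge\gamma\delta\big(c\nu-C\theta n-C\theta^{-1}\delta^2\big)-C\gamma N\mathbf 1_{|m|>\theta},$$

$$\mathbb E_t\Delta\mathcal G\le C\gamma\delta n+C\gamma N\mathbf 1_{|m|>\theta}.$$

By Lemma 10,

$$\delta\sum_{t<T}\gamma_t\mathbb En_t\le C\Gamma_T,\qquad\sum_{t<T}\gamma_tN\,\mathbb P(|m_t|>\theta)\le A\Gamma_T/N.$$

Fix $\theta$ small, and then $c_0$ small. Since $1/N\le c_0$, $\mathcal G_T\ge0$ and $\mu_0=q_0$, summation yields

$$\mathbb E\mathcal F_T\ge\mathcal F(q_0)-\theta H_0+c\Gamma_T-CD_T,\qquad\mathbb E\mathcal G_T\le H_0+C\Gamma_T.\tag{15}$$

The logarithmic Hardy–Littlewood–Sobolev inequality on $\mathbb R$ states that $\mathcal F(q)\ge-C$, with a universal constant, for every probability density with $q\log q$ and $q\log(1+x^2)$ integrable (Carlen and Loss, 1992; Beckner, 1993). It applies to $q_0$ by Assumption 3.

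It remains to return from $\mu_T$ to $q_T$. We have $X=\varphi_{\bar m}(Z)+m$, and this map is uniformly bi-Lipschitz. The entropies of the two laws differ by at most $C$, as do their values of $\mathcal F$. Since $L\asymp x^2$,

$$\mathrm{KL}(q\|p)=\int q\log q+\frac1\delta\int L\,dq+\log\sqrt\delta+O(1).$$

The pointwise inequality

$$\log|x-x'|\le\log\sqrt\delta+C+\frac{L(x)+L(x')}{2\delta}$$

shows that $\mathcal F(q)\le\mathrm{KL}(q\|p)+C$. With (15), this proves the lower bound.

For the upper bound, compare $\mu_T$ with the density proportional to $e^{-L/(2\delta)}$. Nonnegativity of that KL divergence gives $\mathsf EL(Z)/\delta\le2\mathcal G_T+C$. Since $L(X)\le C(L(Z)+m_T^2)$,

$$\mathrm{KL}(q_T\|p)\le C(\mathcal G_T+1+m_T^2/\delta).$$

Apply (15), Lemma 10 and the identity $\nu_t/\delta=N\gamma_t\epsilon_t^2$. ∎

## B Proof of Lemma 7

Jensen's inequality and boundedness of $z_0$ give $1+d\lambda\le a(\lambda)\le1+C\lambda$. Thus $\lambda_\tau$ exists for all $\tau$, and $\lambda_\tau\ge(e^{d\tau}-1)/d$.

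The definition of $a$ gives $\mathsf E|z_\tau|^2=d$ and $a'(\lambda_\tau)=\mathsf E|z_\tau|^4/d$. The first identity and orthogonal invariance give covariance $I$. The second gives

$$\frac d{d\tau}\log\frac{a(\lambda_\tau)}{1+\lambda_\tau|z_0|^2}=\frac{\mathsf E|z_\tau|^4}d-|z_\tau|^2,$$

which is (3). By dominated convergence, $a(\lambda)/\lambda\to d$. Hence $z_\tau\to\sqrt d\,z_0/|z_0|$.

The map $z_0\mapsto z_\tau$ is bi-Lipschitz on bounded sets. Its Jacobian determinant is

$$\frac{(|z_\tau|/|z_0|)^d}{1+\lambda_\tau|z_0|^2}.$$

If $Q_0$ has infinite KL divergence from $\mathcal N(0,I)$, so does $Q_\tau$. Otherwise $\mathsf E\big|\log|z_0|\big|<\infty$, by the variational formula for KL divergence. Since $\mathsf E\log|z_\tau|\le\frac12\log d$, the mean log-determinant is at most $C-\log\lambda_\tau$.

The second moment is unchanged, so the KL divergence increases by at least $\log\lambda_\tau-C$. This proves the bound for $\tau\ge1$. For $\tau<1$ it follows by enlarging $C$. ∎

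## C Proof of Theorem 8

Put $\delta=1/N$. The hypotheses give $\epsilon\to0$ and $\delta=O(\epsilon^2)$. It suffices to treat subsequences along which $\delta/\epsilon^2$ converges.

Couple $X_0\sim q_0$ with $z_0$ so that $\|\sqrt NX_0-z_0\|_\infty\to0$, and move $X_t$ by (1). Let

$$M_t=\mathsf EX_t,\qquad x_t=(X_t-M_t)/\sqrt\delta,\qquad\Sigma(x)=\mathsf Exx^\top.$$

We regard $x_t$ as an element of the Banach space of bounded, centered random vectors.

Stop when $\tau_t$ exceeds $\bar\tau$ or $\|x_t-z_{\tau_t}\|_\infty$ exceeds a small constant. Before this time, $x_t$ is bounded and $\|\Sigma(x_t)-I\|\le1/8$. One step changes $x_t$ by $O(\sqrt\delta)$, as (16) below shows. All estimates are uniform up to the stopping time, and $o(1)$ is meant in probability.

**Step 1: expansion of the update.** Let $\zeta$ be the batch mean of the data. Write $\mathsf E'$ for expectation over an independent copy $x'$, and put $k_\delta=e^{-\delta|x-x'|^2/2}$. Then

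$$\Delta X=\gamma(\zeta-M)\sigma+\gamma\sqrt\delta\,b,\qquad\sigma=\mathsf E'k_\delta,\qquad b=\mathsf E'\big[k_\delta\,(\delta(x-x')-x')\big].$$

With $\mu=\mathsf E|x|^2x$, Taylor expansion gives

$$b=\delta\big[(I-\Sigma)x+\tfrac12\mu\big]+\delta^2b_2+O(\delta^3),\qquad b_2=-\mathsf E'\big[\tfrac12|x-x'|^2(x-x')+\tfrac18|x-x'|^4x'\big].$$

Eliminate $\zeta$ using $\Delta M=\gamma(\zeta-M)\mathsf E\sigma+\gamma\sqrt\delta\,\mathsf Eb$. This gives

$$\Delta x=\sqrt\delta\,U(x)\Delta M+\gamma\delta(I-\Sigma(x))x+\delta^2W(x)+O(\delta^3),\tag{16}$$

where

$$U=\frac{\sigma-\mathsf E\sigma}{\delta\,\mathsf E\sigma},\qquad U_0=-\tfrac12(|x|^2-\mathsf E|x|^2),\qquad W=\gamma\big(b_2-\mathsf Eb_2-\tfrac12U_0\mu\big).$$

As maps on bounded subsets of the Banach space, $U=U_0+O(\delta)$ in $C^2$.

Suppose that the law of $x$ is orthogonally invariant and $\Sigma=I$. Then $\mu=0$, and $b_2$ is an equivariant polynomial in $x$ of degree at most three. Its cubic part is $-\frac12|x|^2x+\frac12|x|^2\Sigma x=0$. In this case $W(x)$ is a constant multiple of $x$.

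**Step 2: removing the oscillating term.** Let $m_0=0$ and $m_{t+1}=(1-\gamma)m_t+\gamma\zeta_t$. Since $\Delta M=\gamma(\zeta-M)+O(\delta(1+|M|))$ and $M_0=o(\sqrt\delta)$, we have $M_t=m_t+o(\sqrt\delta)$. In particular, $M_t$ is bounded.

Define

$$y=x-\sqrt\delta\,U(x)M,\qquad\omega=\delta(|M|^2+|\Delta M|^2+\delta),\qquad\mathcal A(y)=y+\gamma\delta(I-\Sigma(y))y.$$

By (16),

$$\Delta y=\gamma\delta(I-\Sigma(x))x+\delta^2W(x)-\sqrt\delta\,\big(U(x^+)-U(x)\big)M^+ +O(\delta^3).$$

Expand the difference of $U$ using (16) and $DU_0(x)[v]=-(x\cdot v-\mathsf E\,x\cdot v)$. Then substitute $x=y+\sqrt\delta\,U(x)M$. Since $\delta^{3/2}|M^+|\le C\omega$, we obtain

$$y^+=\mathcal A(y)+\mathcal V(y)[\Delta\Lambda]+O\big(\omega(\sqrt\delta+\|\Sigma(y)-I\|)\big).\tag{17}$$

Here $\Lambda$ is the finite-dimensional process with $\Lambda_0=0$ and

$$\Delta\Lambda=\big(\delta M^+\Delta M^\top,\ \delta^2,\ \delta^{3/2}M\big),\qquad|\Delta\Lambda|\le C\omega.$$

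The operator $\mathcal V(y)$ is linear in $\Lambda$ and polynomial in $y$:

$$\mathcal V(y)[\Lambda^1,\Lambda^2,\Lambda^3]=\Lambda^1(U_0y-\mathsf EU_0y)+\Lambda^2W(y)+\gamma D\big[(I-\Sigma(y))y\big][U_0\Lambda^3].$$

**Step 3: the driving process.** The $\zeta_t$ are independent and centered, with covariance $\epsilon^2I$. The argument for (6) gives $\mathbb E|\zeta_t|^4\le C\epsilon^4$.

The sequence $m_t$ is a stable autoregression with limiting covariance $\gamma\epsilon^2I/(2-\gamma)$. Hence

$$\mathbb E\,m_{t+1}(m_{t+1}-m_t)^\top\longrightarrow\frac{\gamma^2\epsilon^2}{2-\gamma}I$$

at a geometric rate. Linear and quadratic functions of $(m_t,m_{t+1})/\epsilon$ have bounded variances and geometrically decaying covariances, uniformly in $N$.

One unit of $\tau$ contains order $1/(\delta\epsilon^2)$ steps. Chebyshev's inequality and $M_t=m_t+o(\epsilon)$ therefore give constants $\vartheta,\vartheta'\ge0$ with

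$$\Lambda_t=\tau_t\,(I,\vartheta,0)+o(1),\qquad\sum_{i<t}\omega_i=\vartheta'\tau_t+o(1).\tag{18}$$

The convergence is uniform in $t$, because the second sum is monotone and controls the increments of $\Lambda$.

**Step 4: removing the covariance relaxation.** The map $\mathcal A$ sends each eigenvalue $e$ of $\Sigma$ to $e(1+\gamma\delta(1-e))^2$. So (17) implies

$$\|\Sigma(y_{t+1})-I\|\le(1-\gamma\delta)\|\Sigma(y_t)-I\|+C\omega_t.$$

We have $(1-\gamma\delta)^{t-i}\le e^{-c(\tau_t-\tau_i)/\epsilon^2}$ and $\epsilon\to0$. Together with (18), this gives $\Sigma(y_t)=I+o(1)$ uniformly.

Let $\Pi(y)=\Sigma(y)^{-1/2}y$ and $\hat y=\Pi(y)$. Then $\hat y_t=x_t+o(1)$. The matrix in $\mathcal A$ is positive and commutes with $\Sigma(y)$, so $\Pi\circ\mathcal A=\Pi$. Applying $\Pi$ to (17) gives

$$\Delta\hat y=\hat{\mathcal V}(\hat y)[\Delta\Lambda]+o(1)\,\omega,\qquad\hat{\mathcal V}(y)=D\Pi(y)\,\mathcal V(y).$$

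**Step 5: the limit.** When $\Sigma(y)=I$,

$$D\Pi(y)[v]=v-\tfrac12\mathsf E[vy^\top+yv^\top]\,y.$$

This operator annihilates constant multiples of $y$, and hence annihilates $W(z_\tau)$ at $y=z_\tau$. By orthogonal invariance,

$$\hat{\mathcal V}(z_\tau)[I,\vartheta,0]=-\tfrac12\big(|z_\tau|^2-\mathsf E|z_\tau|^4/d\big)z_\tau,$$

which is the right side of (3).

Put $e_t=\|\hat y_t-z_{\tau_t}\|_\infty$. Since $\hat{\mathcal V}$ is Lipschitz in the region considered,

$$e_t\le o(1)+C\sum_{i<t}\omega_ie_i+\Big\|\sum_{i<t}\hat{\mathcal V}(z_{\tau_i})\big[\Delta\Lambda_i-\Delta\tau\,(I,\vartheta,0)\big]\Big\|_\infty.$$

The map $\tau\mapsto\hat{\mathcal V}(z_\tau)$ is Lipschitz. Summation by parts and (18) show that the last term is $o(1)$. Gronwall's inequality then gives $\max_te_t=o(1)$.

With probability tending to one, the process is therefore not stopped before $\bar\tau$, and $\max_{\tau_t\le\bar\tau}\|x_t-z_{\tau_t}\|_\infty=o(1)$. This coupling proves the theorem. ∎
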